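# Safeguarding Hessian Approximations When the Scaling Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter showed that if the gradient is Lipschitz with constant $L$, a trust region model can be corrected to satisfy a uniform predicted decrease condition with curvature constant $\max\{c_0,L\}$, where $c_0$ is chosen by the user. Under the same hypothesis we give a safeguard that keeps this conclusion, with $2L$ for $L$, and adds a second one. For $c_0\le L$, the condition holds at every iteration with a constant of order $\sqrt{c_0L}$ if the gradient is measured in any seminorm, no larger than the Euclidean norm, in which it is $c_0$-Lipschitz. The seminorm need not be known.

In particular, let the objective be bounded below with initial gap $\Gamma$, and have a 1-Lipschitz gradient with respect to an unknown norm whose square lies between known multiples $\mu$ and $\Lambda$ of the squared Euclidean norm. Put $\kappa=\Lambda/\mu$. The safeguarded algorithm reduces the dual norm of the gradient to $\epsilon$ in $O(\kappa^{3/4}\Gamma/\epsilon^2)$ evaluations, in any dimension and without convexity. Carter's condition gives $O(\kappa\Gamma/\epsilon^2)$. We prove a matching lower bound for deterministic methods that use function and gradient values. It holds even for ellipsoidal norms, provided $\Gamma/\epsilon^2$ is at least a constant times $\kappa$ and the dimension is at least a constant times the number of evaluations.

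**Key words.** Trust region methods, secant methods, scaling, global convergence, worst-case complexity.

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be differentiable with gradient $g$, and consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x). \tag{1.1}$$

At an iterate $x_k$, with $g_k=g(x_k)$, a trust region method chooses a symmetric matrix $B_k$ and a radius $\Delta_k$. It then looks for a step with $\|p\|\le\Delta_k$ for which

$$pred_k(p)=-g_k^Tp-\tfrac12p^TB_kp \tag{1.2}$$

is large. We assume throughout that, in the Euclidean norm,

$$\|g(x)-g(y)\|\le L\|x-y\|\quad\text{for all }x,y. \tag{1.3}$$

When $f$ is bounded below, $\Gamma$ denotes an upper bound on $f(x_0)-\inf f$.

Convergence proofs usually restrict the growth of $\|B_k\|$ (see [13], [5]). Carter [2, Theorem 2] observed that a bound $\beta_0$ on the Rayleigh quotient of $B_k$ along $g_k$ already gives the *uniform predicted decrease condition*

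$$pred_k(p_k)\ge\tfrac12\beta_1\|g_k\|\min\{\Delta_k,\|g_k\|/\beta_0\}. \tag{1.4}$$

His main result [2, Theorem 4] is that, under (1.3), two correction procedures enforce such a bound with $\beta_0=\max\{c_0,L\}$. Here $c_0>0$ is an initial curvature estimate.

Conditions like (1.4) lead to bounds of order $L\Gamma/\epsilon^2$ on the work needed to reach $\|g_k\|\le\epsilon$ [3], and that order is optimal [1]. However, $L$ describes only the stiffest part of the problem. Suppose that $f$ is well scaled in some other norm $\|\cdot\|_E$, with dual norm $\|\cdot\|_{E^*}$:

$$\|g(x)-g(y)\|_{E^*}\le\|x-y\|_E,\qquad \mu\|x\|^2\le\|x\|_E^2\le\Lambda\|x\|^2,\qquad \kappa=\Lambda/\mu. \tag{1.5}$$

The case $\|x\|_E=\|Dx\|$ corresponds to the scaling matrices of [2, Section 5.2]. If the norm is known, steepest descent in that norm reaches $\|g\|_{E^*}\le\epsilon$ in $O(\Gamma/\epsilon^2)$ steps. If it is unknown, (1.4) gives only $O(\kappa\Gamma/\epsilon^2)$.

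We construct a safeguard with the following properties.

(a) It applies to any symmetric $B_k$, preserves positive definiteness, and gives (1.4) with $\beta_0=\max\{c_0,2L\}$. The constant $L$ need not be known (Theorem 3).

(b) For $c_0\le L$, it also gives (1.4) at every iteration with $\beta_0=O(\sqrt{c_0L})$, when $\|g_k\|$ is replaced by any smaller seminorm in which $g$ is $c_0$-Lipschitz (Theorem 3).

(c) For $f$ bounded below, the resulting algorithm has the evaluation complexity that these constants suggest, up to an additive term of order $\sqrt{L/c_0}$ times a logarithm (Theorem 5). Under (1.5), with $c_0=\sqrt{\mu\Lambda}$, the total is $O(\kappa^{3/4}\Gamma/\epsilon^2)$ (Corollary 6).

(d) For $\Gamma/\epsilon^2$ at least a constant times $\kappa$, no deterministic method using values of $f$ and $g$ has a dimension-independent bound of smaller order (Theorem 9).

Any prediction can be enlarged by shrinking $B_k$, so (b) is useful only together with (c). To obtain (c), the algorithm also bounds the radius from below, strengthens the acceptance test, and falls back on a reference model after a rejection.

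For convex problems, adaptation to an unknown scaling is provided by multidimensional backtracking [11], by online scaling [7], and by the affine invariance of BFGS [8]. The closest nonconvex result known to us is due to Cutkosky, Mehta and Orabona [4]. With exact gradients, they find a ball of radius $\rho$ containing gradients whose average has expected norm at most $\epsilon$. This takes about $\Gamma L^{1/2}\rho^{-1/2}\epsilon^{-3/2}$ evaluations, times a logarithm. Their result is not stated for (1.5), but the choice $\rho=\epsilon/c_0$ in it leads to the same exponent $3/4$, with random sampling and the logarithmic loss. Our upper bound is deterministic, has no such loss, and comes from a guarantee on each individual model. We know of no earlier lower bound with this exponent.

Section 2 contains notation and a decrease estimate. Section 3 gives the safeguard and its analysis, and Section 4 proves the lower bound. Section 5 summarizes the results and their limitations.

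## 2. Preliminaries.

As in [2], $c(B,w)=w^TBw/w^Tw$ is the Rayleigh quotient and $\hat w=w/\|w\|$. An *evaluation* computes $f$ and $g$ at one point. The letter $C$ denotes positive absolute constants that may change from line to line.

A *secant pair* is a pair $(u,v)$ with $u\ne0$ and $v=g(x+u)-g(x)$ for some $x$. The Taylor remainder is

$$R(x,s)=f(x+s)-f(x)-g(x)^Ts,\qquad |R(x,s)|\le\tfrac12L\|s\|^2. \tag{2.1}$$

Taking $s=-g(x)/L$ shows that $\|g(x)\|^2\le2L(f(x)-\inf f)$.

Fix $c_0>0$. A seminorm $\nu$ on $\mathbb R^n$ is *admissible* if

$$\nu(v)\le\|v\|\quad\text{and}\quad\nu(g(x)-g(y))\le c_0\|x-y\|\qquad\text{for all }v,x,y. \tag{2.2}$$

For example, if the component of $g$ in some subspace is $c_0$-Lipschitz, the length of the projection onto that subspace is admissible. If $c_0\ge L$, the Euclidean norm is admissible.

Trial steps are required to achieve a fixed fraction $\beta_2\in(0,1]$ of the best model decrease in a subspace $S_k$:

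$$pred_k(p_k)\ge\beta_2\max\{pred_k(p):p\in S_k,\ \|p\|\le\Delta_k\},\qquad\|p_k\|\le\Delta_k. \tag{2.3}$$

We use the following form of [2, Theorem 2].

**LEMMA 1.** Let $\sigma,\delta>0$, and let $w\in S_k$ satisfy $g_k^Tw=\delta$, $w^TB_kw\le\delta$ and $\sigma\|w\|^2\le\delta$. Then (2.3) implies

$$pred_k(p_k)\ge\tfrac12\beta_2\sqrt{\sigma\delta}\,\min\{\Delta_k,\sqrt{\sigma\delta}/\sigma\}. \tag{2.4}$$

If $\Delta_k\ge\|w\|$, it implies $pred_k(p_k)\ge\beta_2\delta/2$.

*Proof.* For $t=\min\{1,\Delta_k/\|w\|\}$ we have $pred_k(-tw)\ge t\delta-t^2\delta/2\ge t\delta/2$. Both claims follow, since $\delta/\|w\|\ge\sqrt{\sigma\delta}$. □

## 3. The safeguarding procedure.

Carter compares $B_k$ with a scalar curvature estimate $c_k$. We also compare it with a reference matrix $M_k=\sigma_kI+Y_k$, where $\sigma_k$ is the geometric mean of $c_0$ and $c_k$.

The matrix $Y_k$ is a discounted sum of outer products of gradient differences. Each term resembles the positive term $vv^T/v^Tu$ of the BFGS update, with the denominator replaced by $c_0u^Tu$. Stiffening a metric along gradient differences goes back to Shor [14]. Discounted outer products of gradients have been used as trust region norms in [10].

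Fix $\eta\in(0,1)$ and put $Y_0=0$. The algorithm stops if $g_k=0$.

**Procedure A** (one iteration)

Given $x_k$, $c_k$, $Y_k$, and a symmetric matrix $B_k$ produced by any method:

(1) Compute

$$\sigma_k=\sqrt{c_0c_k},\qquad\theta_k=\frac{c_0}{400\sigma_k},\qquad M_k=\sigma_kI+Y_k,$$

$$w_k=M_k^{-1}g_k,\qquad\delta_k=g_k^Tw_k,\qquad d_k=\max\{\delta_k,\|g_k\|^2/c_k\}.$$

(2) Correct the Hessian approximation:

$$B_k:=B_k\Big/\max\left\{1,\ \frac{c(B_k,g_k)}{c_k},\ \frac{c(B_k,w_k)}{c(M_k,w_k)}\right\}. \tag{3.1}$$

(3) Choose any $\Delta_k\ge\max\{\|w_k\|,\|g_k\|/c_k\}$ and a trial step $p_k$ satisfying (2.3) with $g_k,w_k\in S_k$. If

$$f(x_k)-f(x_k+p_k)\ge\eta\max\{pred_k(p_k),\tfrac12\sigma_k\|p_k\|^2\},$$

set $p=p_k$ and go to (6).

(4) Try the minimizer of a reference model. Set $p=-w_k$ if $d_k=\delta_k$, and $p=-g_k/c_k$ otherwise. If $f(x_k)-f(x_k+p)\ge d_k/2$, go to (6).

(5) Set $x_{k+1}=x_k$. If $d_k=\delta_k$, run Procedure B with $(x,s,c)=(x_k,-w_k,c_k)$, and go to (7) if it returns a pair $(u,v)$. In all other cases set $c_{k+1}=2c_k$ and $Y_{k+1}=Y_k$, and exit.

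(6) Accept the step. Set $x_{k+1}=x_k+p$ and $(u,v)=(p,\,g_{k+1}-g_k)$.

(7) Set $c_{k+1}=c_k$ and

$$Y_{k+1}=(1-\theta_k)Y_k+\frac{vv^T}{c_0u^Tu}. \tag{3.2}$$

Procedure B turns a large remainder along $s$ into a gradient difference with a substantial component along $s$. For convex $f$, the inequality $\|y\|^2\le Ly^Ts$ for $y=g(x+s)-g(x)$ supplies one at once. The proof of [2, Theorem 6] uses convexity in the same way.

Without convexity there are two obstacles. First, $y^Ts$ may be small. We then bisect, as in [9]. Second, $\|y\|$ may be large. We then take a difference along $y$, which imitates a second multiplication by the Hessian in a minimal residual iteration. Every round that does not stop uncovers larger curvature, and this will pay for its evaluations.

**Procedure B** (search for a secant pair)

Given $x$, $s$ and $c>0$ with $R(x,s)\ne0$, repeat the following round.

(1) Put $r=|R(x,s)|$, $\chi=r/\|s\|^2$ and $y=g(x+s)-g(x)$. If $\chi>c$, report failure.

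(2) If $|y^Ts|\le r/2$, replace $(x,s)$ by whichever of $(x,s/2)$ and $(x+s,-s/2)$ has the larger $|R|$, and begin a new round.

(3) If $\|y\|^2\le20cr$, return $(u,v)=(s,y)$.

(4) Put $u=y/(2c)$ and $v=g(x+u)-g(x)$. If $|R(x+u,s)|\ge3r/2$, replace $x$ by $x+u$ and begin a new round.

(5) If $\|v\|\le c\|u\|$ and $v^Ts\ge\|y\|^2/(8c)$, return $(u,v)$. Otherwise report failure.

A round needs at most two new evaluations. The vector $s$ stays parallel to its initial value.

**LEMMA 2.** Let $\chi_1$ be the first value of $\chi$. Procedure B stops within $2+\max\{0,\log_{3/2}(c/\chi_1)\}$ rounds, and it fails only if $c<L$. If it returns in round $j$, then $(u,v)$ is a secant pair, and the final $\chi$ satisfies

$$\chi\ge(3/2)^{j-1}\chi_1,\qquad|v^T\hat s|\ge\tfrac12\chi\|u\|,\qquad(v^T\hat s)^2\ge\frac{\chi\|v\|^2}{80c}. \tag{3.3}$$

*Proof.* We have

$$R(x,s/2)-R(x+s,-s/2)=R(x,s)-\tfrac12y^Ts .$$

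When step (2) applies, one of the two new remainders therefore has absolute value at least $3r/8$. Since $\|s\|^2$ is divided by four, $\chi$ grows by a factor of at least $3/2$. The same is true when step (4) begins a new round. Together with step (1), this gives the bound on the number of rounds and the first inequality of (3.3).

Suppose that $c\ge L$. By (2.1), step (1) does not fail. The function $D(z)=f(z+s)-f(z)$ has a $2c$-Lipschitz gradient, equal to $y$ at $x$. Hence, for $u=y/(2c)$,

$$D(x+u)-D(x)\ge y^Tu-c\|u\|^2=\|y\|^2/(4c).$$

If step (5) is reached, then $r<\|y\|^2/(20c)$ and $|R(x+u,s)|<3r/2$. Thus

$$v^Ts=D(x+u)-D(x)-R(x+u,s)+R(x,s)\ge\frac{\|y\|^2}{4c}-\frac{5r}2\ge\frac{\|y\|^2}{8c}.$$

Also $\|v\|\le c\|u\|$, so step (5) does not fail.

It remains to check the last two inequalities of (3.3), for any $c$.

(i) On a return from step (3), $|v^T\hat s|>r/(2\|s\|)=\chi\|u\|/2$. Consequently $(v^T\hat s)^2\ge\chi r/4\ge\chi\|v\|^2/(80c)$.

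(ii) On a return from step (5), we have $\|y\|^2/\|s\|^2>20c\chi$ and $\chi\le c$. Therefore

$$\frac{v^T\hat s}{\|u\|}\ge\frac{\|y\|}{4\|s\|}\ge\sqrt{c\chi}\ge\chi .$$

Since $\|u\|\ge\|v\|/c$, this also gives $(v^T\hat s)^2\ge\chi\|v\|^2/c$. □

We can now prove the stronger decrease condition. Put

$$\bar c=\max\{c_0,2L\},\qquad\bar\sigma=\sqrt{c_0\bar c}.$$

**THEOREM 3.** Assume (1.3). At every iteration of Procedure A, the corrected matrix satisfies $c(B_k,g_k)\le c_k\le\bar c$, and it is positive definite if the uncorrected matrix is. For every admissible seminorm $\nu$,

$$\nu(g_k)^2\le401\,\sigma_k\delta_k. \tag{3.4}$$

Moreover, for any radius $\Delta_k>0$, a step satisfying (2.3) with $g_k,w_k\in S_k$ satisfies both

$$pred_k(p_k)\ge\frac{\beta_2}2\|g_k\|\min\left\{\Delta_k,\frac{\|g_k\|}{\bar c}\right\} \tag{3.5}$$

and

$$pred_k(p_k)\ge\frac{\beta_2}{42}\,\nu(g_k)\min\left\{\Delta_k,\frac{\nu(g_k)}{21\bar\sigma}\right\}. \tag{3.6}$$

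*Proof.* If $c_k\ge L$, the step $-g_k/c_k$ lowers $f$ by at least $\|g_k\|^2/(2c_k)$, and Procedure B cannot fail. So $c_k$ is doubled only when $c_k<L$, which gives $c_k\le\bar c$. The correction (3.1) multiplies $B_k$ by a positive number. It yields $c(B_k,g_k)\le c_k$ and $w_k^TB_kw_k\le\delta_k$.

By the Hahn–Banach theorem there is a vector $\xi$ with $\xi^Tg_k=\nu(g_k)$ and $|\xi^Tv|\le\nu(v)$ for all $v$. By (2.2), $\|\xi\|\le1$, and $|\xi^Tv|\le c_0\|u\|$ for every secant pair. Each update (3.2) therefore satisfies

$$\xi^TY_{i+1}\xi\le(1-\theta_i)\,\xi^TY_i\xi+c_0 .$$

Since $c_0=400\sigma_i\theta_i$ and $\sigma_i$ is nondecreasing, induction gives $\xi^TY_i\xi\le400\sigma_i$ for all $i$. By the Cauchy–Schwarz inequality,

$$\nu(g_k)^2\le(\xi^TM_k\xi)(g_k^TM_k^{-1}g_k)\le401\sigma_k\delta_k .$$

Lemma 1 with $(w,\delta,\sigma)=(g_k/c_k,\ \|g_k\|^2/c_k,\ c_k)$ gives (3.5). Since $Y_k$ is positive semidefinite, $\sigma_k\|w_k\|^2\le\delta_k$. Lemma 1 thus also applies to $(w_k,\delta_k,\sigma_k)$, and with (3.4) it gives (3.6). □

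To bound the cost, we show that $\delta_k$ rises slowly at accepted steps and falls with every round of Procedure B.

**LEMMA 4.** If a step $p$ is accepted at iteration $k$, then

$$\delta_{k+1}\le\frac{\delta_k}{1-\theta_k}+c_0\|p\|^2. \tag{3.7}$$

If Procedure B returns a pair after $j$ rounds, then

$$\delta_{k+1}\le(1-j\theta_k)\delta_k. \tag{3.8}$$

*Proof.* We drop the index $k$ and put $\rho=c_0\|u\|^2$. In both cases

$$M_{k+1}\succeq(1-\theta)M+vv^T/\rho. \tag{3.9}$$

(i) At an accepted step, $g_{k+1}=g+v$ and $u=p$. For every $\xi$,

$$2g_{k+1}^T\xi-\xi^TM_{k+1}\xi\le\left[2g^T\xi-(1-\theta)\xi^TM\xi\right]+\left[2v^T\xi-\frac{(v^T\xi)^2}\rho\right]\le\frac\delta{1-\theta}+\rho .$$

Maximizing over $\xi$ gives (3.7).

(ii) When Procedure B is called, $g_{k+1}=g$, and the rejection in step (4) means that $R(x_k,-w)>\delta/2$. Hence

$$\chi_1>\frac\delta{2\|w\|^2}\ge\frac\sigma2. \tag{3.10}$$

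By (3.3) and $c_0\le c$,

$$\rho+v^TM^{-1}v\le c_0\|u\|^2+\frac{\|v\|^2}\sigma\le(v^T\hat w)^2\left(\frac{4c_0}{\chi^2}+\frac{80c}{\sigma\chi}\right)\le\frac{88c}{\sigma\chi}(v^T\hat w)^2 .$$

Now $\sigma/c=400\theta$, and $\chi\|w\|^2\ge(3/2)^{j-1}\delta/2\ge(j+1)\delta/4$. It follows that

$$\frac{(v^Tw)^2}{\rho+v^TM^{-1}v}\ge\frac{\sigma\chi\|w\|^2}{88c}\ge(j+1)\theta\delta .$$

By (3.9), $M_{k+1}\succeq(1-\theta)(M+vv^T/\rho)$. The Sherman–Morrison formula then gives

$$\delta_{k+1}\le\frac{1-(j+1)\theta}{1-\theta}\,\delta\le(1-j\theta)\delta.\qquad\square$$

**THEOREM 5.** Assume (1.3), let $f$ be bounded below, and let $\tau>0$. For any choice of the symmetric matrices $B_k$, the algorithm reaches an iterate with $d_k\le\tau$ after at most

$$C\left(\frac\Gamma{\eta\beta_2\tau}+\sqrt{\frac{\bar c}{c_0}}\,\log\Big(2+\frac{L\Gamma}{c_0\tau}\Big)\right) \tag{3.11}$$

evaluations. At that iterate,

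$$\|g_k\|^2\le\bar c\,\tau\qquad\text{and}\qquad\nu(g_k)^2\le401\,\bar\sigma\tau\quad\text{for every admissible }\nu. \tag{3.12}$$

If the algorithm is continued, it either stops at a stationary point or satisfies $\lim_{k\to\infty}\|g_k\|=0$.

*Proof.* The inequalities (3.12) follow from Theorem 3 and the definition of $d_k$.

Put $\eta_1=\eta\beta_2/2$. By the last part of Lemma 1, applied in both directions, $pred_k(p_k)\ge\beta_2d_k/2$. The steps tried in (4) satisfy $\sigma_k\|p\|^2\le d_k$. Hence every accepted step satisfies

$$f(x_k)-f(x_{k+1})\ge\eta_1\max\{d_k,\sigma_k\|p\|^2\}. \tag{3.13}$$

Consider the iterations before $d_k\le\tau$ first holds. At most $\Gamma/(\eta_1\tau)$ of them accept a step. Divide these iterations into stages in which $c_k$ is constant, and define

$$m=\sqrt{c_k/c_0},\qquad\Phi_k=\theta_k^{-1}\log(1+\delta_k/\tau)\ge0 .$$

Since $\theta_k^{-1}=400m$ and $\delta_k\le\|g_k\|^2/\sigma_k\le2L\Gamma/c_0$, a stage begins with

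$$\Phi_k\le400m\log\big(1+2L\Gamma/(c_0\tau)\big).$$

There are three kinds of iteration.

(i) At an accepted step, (3.7), (3.13) and $d_k>\tau$ give

$$\Phi_{k+1}-\Phi_k\le\frac{-\log(1-\theta_k)+c_0\|p\|^2/\tau}{\theta_k}\le2+\frac{400\sigma_k\|p\|^2}\tau\le\frac{402\,(f(x_k)-f(x_{k+1}))}{\eta_1\tau}.$$

(ii) If Procedure B returns after $j$ rounds, then $\delta_k=d_k>\tau$. By (3.8),

$$1+\delta_{k+1}/\tau\le(1+\delta_k/\tau)(1-j\theta_k/2),$$

so $\Phi_{k+1}-\Phi_k\le-j/2$.

(iii) An iteration that doubles $c_k$ ends the stage. By Lemma 2 and (3.10), it contains at most $2+\log_{3/2}(2m)\le Cm$ rounds.

Thus the number of rounds in a stage is at most

$$Cm\log\big(2+L\Gamma/(c_0\tau)\big)+\frac{804}{\eta_1\tau}\times(\text{decrease of }f\text{ in the stage}).$$

The values of $m$ form a geometric sequence with ratio $\sqrt2$, so their sum is at most $4\sqrt{\bar c/c_0}$. This also bounds the number of stages. An iteration with $j\ge0$ rounds uses at most $2+2j$ evaluations. Adding over the stages gives (3.11).

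Finally, suppose that the algorithm never stops. Then all $d_k$ are positive, and the bound just proved shows that $\liminf d_k=0$. Since $d_k\ge\|g_k\|^2/\bar c$, the iterates cannot be eventually constant. So infinitely many steps are accepted. By (3.13), $g_k\to0$ along the accepting iterations, and every other $g_k$ equals the gradient at the next accepting iteration. □

**COROLLARY 6.** Let $f$ be bounded below and satisfy (1.5) for some norm. Let $\sqrt{\mu\Lambda}\le c_0\le2\sqrt{\mu\Lambda}$ and $0<\epsilon^2\le2\Gamma$. Then the algorithm reaches $\|g_k\|_{E^*}\le\epsilon$ within

$$\frac C{\eta\beta_2}\,\kappa^{3/4}\,\frac\Gamma{\epsilon^2}$$

evaluations.

*Proof.* By (1.5), $\|v\|/\sqrt\Lambda\le\|v\|_{E^*}\le\|v\|/\sqrt\mu$. So (1.3) holds with $L=\Lambda$, and $\nu=\sqrt\mu\,\|\cdot\|_{E^*}$ is admissible. Also $\bar c=2\Lambda$ and $\bar\sigma\le2\mu\kappa^{3/4}$. By (3.12), it suffices to take $\tau=\epsilon^2/(802\kappa^{3/4})$.

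Put $X=\Gamma/\tau$, so that $X\ge\kappa^{3/4}$. The second term in (3.11) is at most $CX^{1/3}\log(2+X^2)\le CX$. □

For $\epsilon^2>2\Gamma$, the starting point already meets the tolerance.

Carter's condition alone cannot improve on the factor $\kappa$. Take $\|x\|_E^2=x_1^2+\kappa x_2^2$ and $f(x)=h(x_1)+\kappa x_2^2/2$. Let $h(t)=t^2/2$ for $|t|\le2\epsilon$, continued linearly with slopes $\pm2\epsilon$. With $c_0=\kappa$, the matrices $B_k=\kappa I$ pass his test. Starting from $x_2=0$, an exact trust region step lowers $f$ by at most $4\epsilon^2/\kappa$, while $\|g\|_{E^*}=2\epsilon$ as long as $f\ge2\epsilon^2$.

## 4. A lower bound.

A *deterministic method* starts at $x_0=0$ and chooses points $x_1,x_2,\dots$ from the values of $f$ and $g$ at earlier points. It may know $n,\mu,\Lambda,\Gamma$ and its budget $T$. Its output counts as one of these points.

We build a function that reveals its coordinates in a fixed order, and we hide those coordinates by a rotation, as in [1]. Convex chains are inserted between the nonconvex links, a device also used in [12]. Only one group of links is active at a time; a more elaborate multilevel construction appears in [16]. Finally, we choose an ellipsoidal norm after the run and interpolate the observed values.

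The interpolation condition is due to Wells [15], and the lower bound on the interpolant to Drori and Shamir [6]. We include a short proof.

**LEMMA 7.** Let $P$ be positive definite. Suppose that finitely many triples $(x_i,f_i,g_i)$ satisfy

$$\left|f_j-f_i-\tfrac12(g_i+g_j)^Ts\right|\le\tfrac14s^TPs-\tfrac14y^TP^{-1}y \tag{4.1}$$

for all $i,j$, where $s=x_j-x_i$ and $y=g_j-g_i$. Then some function $f$ takes these values and gradients, has a 1-Lipschitz gradient with respect to the norm $(x^TPx)^{1/2}$, and satisfies

$$\inf f\ge\min_i\left(f_i-\tfrac12g_i^TP^{-1}g_i\right).$$

*Proof.* After a change of variables, $P=I$. Put $q_i=x_i-g_i$ and $b_i=f_i-\frac12\|g_i\|^2$. For a probability vector $\pi$ put $q(\pi)=\sum\pi_iq_i$, and define

$$f(x)=\min_\pi\Psi(x,\pi),\qquad\Psi=\sum\pi_ib_i+\tfrac12\|x-q(\pi)\|^2+\tfrac14\sum\pi_i\|q_i-q(\pi)\|^2 .$$

Clearly $f\ge\min b_i$. The function $\Psi-\frac12\|x\|^2$ is affine in $x$, and

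$$\Psi+\tfrac12\|x\|^2=\|x-\tfrac12q(\pi)\|^2+\sum\pi_i\left(b_i+\tfrac14\|q_i\|^2\right)$$

is jointly convex. Thus $f-\frac12\|x\|^2$ is concave and $f+\frac12\|x\|^2$ is convex. Equivalently, $f$ has a 1-Lipschitz gradient.

The derivative of $\Psi(x_i,\cdot)$ at the $i$th vertex of the simplex, toward the $j$th, is

$$f_j-f_i-\tfrac12(g_i+g_j)^Ts+\tfrac14\|s\|^2-\tfrac14\|y\|^2\ge0 .$$

So that vertex is optimal. The quadratic $b_i+\frac12\|x-q_i\|^2$ therefore touches $f$ from above at $x_i$, which gives the required value and gradient. □

We next construct the nonconvex part. Let $\ell,r$ be positive integers and $N=\ell^2$. The variables are $a=(a^1,\dots,a^r)$ and $b=(b^1,\dots,b^r)$, with $a^i,b^i\in\mathbb R^{2N}$, together with $z\in\mathbb R^r$.

Fix smooth nondecreasing functions $\zeta$ and $\varphi$ that vanish on $(-\infty,0]$. Let $\zeta=1$ on $[1,\infty)$. Let $\varphi'=1$ on $[1,3]$, with $\varphi$ constant on $[4,\infty)$. With the convention $b_0^i=1$, define

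$$h_i=\sum_{j=1}^{2N}\left[-a_j^i+\big(1-\zeta(b_{j-1}^i)\big)(1+\sin a_j^i)\right],$$

$$J_i=\left[1-\zeta\Big(\frac{\|a^i\|}{K_0\ell}-1\Big)\right]h_i-\ell^2\,\zeta\Big(\frac1N\sum_{j=1}^{2N}\zeta(b_j^i)-1\Big)\Big(2+\arctan\frac{z_i}\ell\Big),$$

$$G_i=\left[1-\zeta\Big(\frac{z_i}\ell-1\Big)\right]\left[1-\zeta\Big(2\sum_{j<i}\Big(3-\frac{z_j}\ell\Big)_+^2\Big)\right].$$

Let $W(b)=\omega(\operatorname{dist}(b,[0,1]^{2Nr}))$, where $\omega(0)=0$ and $\omega'(t)=\min\{t,K_1\ell\}$. Finally, set

$$H(a,b,z)=W(b)+\sum_{i=1}^r\left[\tfrac12\min\{z_i,0\}^2-K_2\ell^2\varphi(z_i/\ell)\right]+\sum_{i=1}^rG_iJ_i. \tag{4.2}$$

**LEMMA 8.** There are absolute constants $K_0,K_1,K_2$ for which $\nabla H$ is $C$-Lipschitz,

$$H(0)-\inf H\le Cr\ell^2,\qquad\|\nabla_aH+\nabla_bH\|\le C\ell, \tag{4.3}$$

and at every point with $z_r=0$ at least one of the following holds:

$$\|\nabla_zH\|\ge\ell/2,\qquad\|a-b+\nabla_aH\|\ge\ell,\qquad\|\nabla_aH+\nabla_bH\|\ge1. \tag{4.4}$$

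*Proof.* The terms of $h_i$ involve disjoint sets of variables. Hence $\|\nabla h_i\|\le C\ell$ and $\|\nabla^2h_i\|\le C$. Where $\|a^i\|\le2K_0\ell$ with $K_0\ge1$, we also have $|h_i|\le CK_0\ell^2$. The average $N^{-1}\sum_j\zeta(b_j^i)$ has gradient at most $C/\ell$ and Hessian at most $C/\ell^2$.

It follows that $\|\nabla_{a,b}J_i\|\le C_1\ell$, with $C_1$ independent of $K_0$. Choose

$$K_1=2C_1+1,\qquad K_0=K_1+C_1+3 .$$

Now $J_i/\ell^2$ is bounded by $C$, and its gradient is bounded by $C/\ell$ and is $C/\ell^2$-Lipschitz. The same holds for $G_i$, because the sum in its definition is the squared distance from $z/\ell$ to a convex set.

On the closed support of $G_i$ we have $z_i\le2\ell$, and $z_j>2\ell$ for all $j<i$. These supports are therefore disjoint. So $\sum G_iJ_i$ is bounded by $C\ell^2$, and its gradient is $C$-Lipschitz and bounded by some $C_2\ell$. Choose $K_2=C_2+1$.

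The function $W$ is the Moreau envelope of $K_1\ell$ times the distance to the cube. Its gradient is 1-Lipschitz and has norm $\min\{\operatorname{dist},K_1\ell\}$. This proves the Lipschitz claim and (4.3).

Now let $z_r=0$. If some $z_j$ lies in $[\ell,3\ell]$, then $\partial H/\partial z_j\le-K_2\ell+C_2\ell=-\ell$. Otherwise let $i$ be the first index with $z_i<\ell$. All earlier $z_j$ exceed $3\ell$, so the last sum in (4.2) equals $J_i$ near the point. We take the following cases in order.

(i) If $\|a^i-b^i\|\ge(C_1+1)\ell$, the second inequality of (4.4) holds.

(ii) If instead $\|a^i\|\ge K_0\ell$, then $\|b^i\|\ge(K_1+2)\ell$. The distance from $b$ to the cube is then at least $K_1\ell$. Thus $\|\nabla_aH+\nabla_bH\|\ge K_1\ell-2C_1\ell=\ell$.

(iii) In the remaining cases, the factor multiplying $h_i$ equals one near the point. Suppose that some $b_j^i<1$, and take the first such $j$. Then $b_{j-1}^i\ge1$, so $\partial H/\partial a_j^i=-1$. The derivatives of $W$, of $h_i$ and of the last term of $J_i$ with respect to $b_j^i$ are all nonpositive. So the third inequality holds.

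(iv) If all $b_j^i\ge1$, then

$$\frac{\partial H}{\partial z_i}\le\min\{z_i,0\}-\frac\ell{1+z_i^2/\ell^2}\le-\frac\ell2.\qquad\square$$

**THEOREM 9.** There is an absolute constant $C_0$ with the following property. Let $0<\mu\le\Lambda$, $\kappa=\Lambda/\mu$ and $\Gamma>0$. Let $T\ge\kappa^{7/4}$ and $n\ge C_0T$ be integers. For every deterministic method there are an ellipsoidal norm and a function $f$ satisfying (1.5) and $f(0)-\inf f\le\Gamma$, such that

$$\|g(x_t)\|_{E^*}^2\ge\frac{\kappa^{3/4}\Gamma}{C_0T},\qquad t=0,\dots,T. \tag{4.5}$$

*Proof.* Put

$$m=\lceil\kappa^{1/4}\rceil,\qquad\ell=m^2,\qquad r=\max\{m^2,\lceil T/m^5\rceil\}.$$

Then $\kappa\le m^4\le16\kappa$ and $T\le rm^5\le129T$.

(i) *Inserting the chains.* Extend each pair $(a_j^i,b_j^i)$ to a block $(a_j^i,u_1,\dots,u_{m-1},b_j^i)$. Give this block the quadratic

$$Q_j^i=\tfrac12\sum_{t=1}^m(u_t-u_{t-1})^2,\qquad u_0=a_j^i/\sqrt m,\quad u_m=b_j^i/\sqrt m .$$

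Its Hessian has norm at most $4$. It is invariant along $e=(1,m^{-1/2},\dots,m^{-1/2},1)$, and $2\le\|e\|^2\le3$. Define

$$F=\sum_{i,j}Q_j^i+m^{-2}H .$$

Let $\Pi_0$ be the orthogonal projector onto the span of the vectors $e$ of all the blocks. The derivative of $F$ along the vector $e$ of a block is $m^{-2}(\partial H/\partial a_j^i+\partial H/\partial b_j^i)$. By Lemma 8 there is an absolute constant $L_0$ such that $\nabla F$ is $L_0$-Lipschitz and $\Pi_0\nabla F$ is $L_0m^{-2}$-Lipschitz. Moreover,

$$F(0)-\inf F\le Crm^2,\qquad\|\Pi_0\nabla F\|\le C. \tag{4.6}$$

We claim that $z_r=0$ implies

$$\|\nabla F\|\ge\tfrac12\qquad\text{or}\qquad\|\Pi_0\nabla F\|^2\ge\frac1{3m^4}. \tag{4.7}$$

This is immediate in the first and third cases of (4.4). In the second, put $\xi=a-b+\nabla_aH$. Consider the direction that changes $a_j^i$ by $\xi_j^i$, changes each interior $u_t$ of that block by $(1-t/m)\xi_j^i/\sqrt m$, and fixes $b$ and $z$. Its length is at most $\sqrt2\|\xi\|$, and the derivative of $F$ along it is $m^{-2}\|\xi\|^2$. Hence $\|\nabla F\|\ge1/\sqrt2$.

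(ii) *Ordering the coordinates.* For $i=1,\dots,r$ in turn, list the coordinates of blocks $(i,1),\dots,(i,N)$ in order, each as a group by itself. Follow them by one group consisting of $z_i$ and all of the blocks $(i,N+1),\dots,(i,2N)$. There are more than $rm^5$ groups, and $z_r$ is in the last one.

If a point is supported on the first $t$ groups, then $\nabla F$ is supported on the first $t+1$. To see this, consider a coordinate in a group numbered at least $t+2$. That coordinate and its neighbors in the block vanish, so the quadratics contribute nothing. The derivative of $H$ vanishes for the following reasons.

- For $b_j^i$, we have $\zeta'(0)=0$ and $\partial W/\partial b_j^i=0$.
- For $a_j^i$ with $j\ge2$, we have $a_j^i=b_{j-1}^i=0$. The derivative of $h_i$ is $-1+\cos0=0$, and that of the factor multiplying $h_i$ is also zero.
- For $a_1^i$, necessarily $i\ge2$ and $z_{i-1}=0$. So $G_i$ vanishes near the point.
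- For $z_i$, at most $N$ entries of $b^i$ are nonzero, so $\partial J_i/\partial z_i=0$. The factor $G_i$ is locally constant in $z_i$, and the later $G_{i'}$ vanish near the point. The separable term in (4.2) has zero derivative at $z_i=0$.

(iii) *Answering the method.* We answer according to $F(U^Tx)$, where $U$ has orthonormal columns chosen during the run. When the method names $x_t$, choose the columns of group $t$ orthogonal to $x_1,\dots,x_t$ and to the earlier columns. The answer at $x_0=0$ is treated as the first of these requests; to keep the indexing, we may assume $x_1=0$ and replace $T$ by $T+1$ from the outset, which changes only $C_0$.

At the end, choose the remaining columns orthogonal to all the $x_t$. Then $U^Tx_t$ is supported on the first $t-1$ groups. By (ii), each answer uses only columns already chosen. Call the answers $(f_t,g_t)$. They all satisfy (4.7).

For each block, let $e'$ be the image under $U$ of its normalized vector $e$. Choose further orthonormal vectors $e''$, one for each block, orthogonal to the range of $U$ and to all the $x_t$. There are at most $5rm^5$ columns and $2rm^5$ blocks, so $n\ge8rm^5$ suffices for all these choices.

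(iv) *Choosing the norm.* Let $\Pi$ be the orthogonal projector onto the span of the vectors $e'+e''$, and set

$$P=6L_0\left(\kappa^{-1}\Pi+I-\Pi\right).$$

If $v$ is orthogonal to every $e''$, then $\|\Pi v\|^2=\frac12\|\Pi_0U^Tv\|^2$. For $s=x_j-x_i$ and $y=g_j-g_i$ it follows that

$$s^TPs\ge3L_0\|s\|^2,\qquad y^TP^{-1}y\le\frac{\kappa\|\Pi y\|^2+\|y\|^2}{6L_0}\le\frac{L_0}3\|s\|^2 .$$

The right side of (4.1) is thus at least $\frac23L_0\|s\|^2$. The left side is at most $\frac12L_0\|s\|^2$, since $\nabla F$ is $L_0$-Lipschitz. Lemma 7 supplies a function $f$ with these values and gradients. Being deterministic, the method visits the same points on $f$.

By (4.7),

$$g_t^TP^{-1}g_t\ge\frac{\max\{\|g_t\|^2,\kappa\|\Pi g_t\|^2\}}{6L_0}\ge\frac1{576L_0}. \tag{4.8}$$

Since $f_t-\|g_t\|^2/(2L_0)\ge\inf F$, Lemma 7 and (4.6) give

$$f(0)-\inf f\le F(0)-\inf F+C\kappa\le Crm^2\le CT\kappa^{-3/4}. \tag{4.9}$$

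Here we used $\kappa\le m^4\le rm^2$.

(v) *Rescaling.* Replacing $f(x)$ by $\alpha f(\lambda x)$ and $P$ by $\alpha\lambda^2P$ multiplies the left sides of (4.8) and (4.9) by $\alpha$. Choose $\alpha$ so that the last bound in (4.9) becomes $\Gamma$. Choose $\lambda$ so that the extreme eigenvalues of $P$ become $\mu$ and $\Lambda$. These numbers do not depend on the run, so the construction can be applied to the correspondingly rescaled method. This proves (4.5). □

## 5. Concluding remarks.

**5.1. Summary.** Controlling the model curvature along $M_k^{-1}g_k$ as well as along $g_k$ strengthens the uniform predicted decrease condition with no hypothesis beyond (1.3). For $c_0\le L$, the curvature constant falls from order $L$ to order $\sqrt{c_0L}$ in every admissible seminorm at once.

For problems that satisfy (1.5) with known $\mu$ and $\Lambda$, and for $\Gamma/\epsilon^2\ge C\kappa$, Corollary 6 and Theorem 9 determine the best dimension-independent complexity of deterministic methods using values of $f$ and $g$. It is

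$$\Theta\left(\kappa^{3/4}\,\Gamma/\epsilon^2\right).$$

Since $\mu\kappa^{3/4}=\sqrt{c_0L}$ when $c_0=\sqrt{\mu\Lambda}$ and $L=\Lambda$, the geometric mean in Theorem 5 is optimal in the same sense.

**5.2. Extensions.** The parameter $c_0$ matters more here than in [2]. It determines which seminorms are admissible, and a very small value enlarges the second term of (3.11). If $\sqrt{\mu\Lambda}$ is unknown, one can run copies of the algorithm with $c_0=2^ic_{\rm ref}$, $i\in\mathbb Z$, giving copy $i$ a share of the evaluations proportional to $(1+|i|)^{-2}$. Corollary 6 then holds for one of the copies, at an additional factor $O\big((1+|\log(\sqrt{\mu\Lambda}/c_{\rm ref})|)^2\big)$.

Theorem 9 does not cover randomized methods, or bounds that are allowed to depend on $n$. We have not analyzed local rates of convergence or carried out numerical tests. The constants in Procedures A and B were chosen to keep the proofs short.
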